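# Prediction-Powered Inference with a Limited Number of Black-Box Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The Predict-Then-Debias (PTD) estimator combines a small complete sample with a large sample imputed by machine learning. It needs only software that returns a weighted point estimate, but it is inefficient in general. We ask how many calls to that software are needed to do better. We take the software to be a weighted average, fix the labeling probabilities on finitely many strata as the total sample size $N$ grows, and let the weights depend on earlier outputs. At every finite-variance distribution whose imputed values have a smooth positive density with semiconvex logarithm in each stratum, $o(N)$ calls cannot improve on linear regression adjustment within strata, in the local asymptotic minimax sense. Under uniform sampling this makes tuned PTD optimal, however far it is from the semiparametric bound. For uniform sampling with $n$ complete observations and $K\le N-n$ calls, the exact asymptotic minimax variance, over distributions with given linear, nonlinear and residual variance components, is
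$$\frac{\Sigma_{\rm lin}}{N}+\frac{\Sigma_{\rm nl}}{n+K}+\frac{\Sigma_{\rm res}}{n}.$$
Both bounds extend to procedures that inspect the raw data, in the worst case over the function being averaged. The main tool is a central limit theorem that holds conditionally on a sublinear number of exact, adaptively chosen linear measurements.

## 1 Introduction

Prediction-powered inference uses a few gold-standard measurements to correct an analysis of machine-learning predictions (Angelopoulos et al., 2023). Kluger et al. (2025) show that the correction, and confidence intervals for it, can be obtained by rerunning existing software with different weights. The investigator never has to know what the software computes. This convenience has a statistical cost, since the resulting estimator usually misses the semiparametric efficiency bound. One might hope to recover some of the loss by choosing the weights more cleverly, or by extracting more from the bootstrap replicates. We determine how much can be recovered from a given number of calls.

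### 1.1 Problem setup

There are $N$ units. Each has an imputed record $\tilde X_i$. The true record $X_i$ is observed only on a *complete* sample $\mathcal I^\bullet$ of size $n$, and the other units form the *incomplete* sample $\mathcal I^\circ$. Software $\mathcal A$ maps rows and weights to an estimate in $\mathbb R^d$.

A method advertised for all asymptotically linear $\mathcal A$ must in particular work when $\mathcal A$ is exactly linear:
$$\mathcal A\big((x_j);(w_j)\big)=\sum_j w_j\,g(x_j)\Big/\sum_j w_j .\tag{1}$$
Here the function $g$ is hidden inside the software. We work with (1) throughout. Put $Y=g(X)$ and $\tilde Y=g(\tilde X)$. Up to centering, these are the influence values $\Psi(X)$ and $\tilde\Psi(\tilde X)$ of Kluger et al. The target is $\theta=\mathbb E Y$.

Suppose for now that the complete sample is drawn uniformly. Write
$$Y=m+\rho+e,$$
where $m$ is the best affine predictor of $Y$ from $\tilde Y$, $\rho=\mathbb E[Y\mid\tilde Y]-m$, and $e$ is the residual. The three terms are uncorrelated. Call their covariance matrices $\Sigma_{\rm lin}$, $\Sigma_{\rm nl}$ and $\Sigma_{\rm res}$. If calls on the small complete sample are free, there are two baselines.

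1. *One call.* Let $\hat\theta^\bullet$ and $\hat\gamma^\bullet$ be the outputs on the true and imputed complete sample, and let $\hat\gamma^\circ$ be the output on the incomplete sample. With optimal tuning, $\hat\theta^{\rm PTD}=\hat\theta^\bullet+\hat\Omega(\hat\gamma^\circ-\hat\gamma^\bullet)$ has first-order variance $\Sigma_{\rm lin}/N+(\Sigma_{\rm nl}+\Sigma_{\rm res})/n$.
2. *One call per row.* A jackknife recovers every $\tilde Y_i$. Nonparametric regression adjustment then gives $(\Sigma_{\rm lin}+\Sigma_{\rm nl})/N+\Sigma_{\rm res}/n$, which is the semiparametric bound for data on $(Y,\tilde Y)$.

**Preview example.** Let $\tilde Y\sim\mathcal N(0,1)$ and $Y=\tilde Y+(\tilde Y^2-1)/\sqrt2$. Evaluate the asymptotic formulas at $N=40{,}000$ and $n=1{,}500$, the sizes in the opening example of Kluger et al. The PTD interval is $3.7$ times as wide as the efficient one. By Theorem 2.2, the best use of $100$ calls shortens it by about $3\%$, and halving it takes about $5{,}300$ calls.

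### 1.2 An intermediate solution: PTD with single-row calls

Algorithm 1 interpolates between the baselines. It estimates the mean of $m$ from $N$ units, that of $\rho$ from about $n+K$ units, and that of $e$ from $n$ units.

> **Algorithm 1** (uniform sampling, $K\ge1$ calls)
>
> 1. Use the complete units among the first $\lceil\sqrt N\rceil$ as a pilot sample. Let $\hat\rho$ be a nearest-neighbor regression of $Y$ on $\tilde Y$ minus the least-squares fit. Discard these $\lceil\sqrt N\rceil$ units.
> 2. Compute $\hat\theta^{\rm PTD}$, estimating the optimal tuning matrix from the complete sample.
> 3. Let $\mathcal K$ be the first $K-1$ incomplete units, or all of them if there are fewer. Call $\mathcal A$ on each of these rows alone.
> 4. Return $\hat\theta^{\rm PTD}+\operatorname{avg}_{\mathcal I^\bullet\cup\mathcal K}\hat\rho(\tilde Y_i)-\operatorname{avg}_{\mathcal I^\bullet}\hat\rho(\tilde Y_i)$.

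Spending a whole call on one row looks wasteful. A call can touch every row, it returns exact real numbers, and its weights can depend on all earlier answers. Our lower bounds limit what these freedoms achieve.

### 1.3 Our contribution

All results concern software of the form (1) and fixed labeling probabilities.

- Theorem 2.1 gives the efficiency bound for $o(N)$ adaptive reweightings. It holds at each distribution whose imputed values have a smooth density in the sense of Assumption 2. Tuned PTD attains it under uniform sampling. Under nonuniform sampling PTD can miss it by any factor, while one call per stratum attains it.
- Theorem 2.2 gives the exact trade-off between calls and variance under uniform sampling. For every limiting value of $K/N$, Algorithm 1 is asymptotically minimax over distributions with given variance components.
- Theorem 2.3 extends both lower bounds, in the worst case over $g$, to procedures that see all the rows and may submit invented ones.
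- Theorem 3.1 is the main technical result. Under the same smoothness condition, a sum of $M$ independent terms with no linear component is asymptotically independent of any $o(M)$ adaptive linear measurements.

### 1.4 Related work

**Predict-Then-Debias approaches:** The estimator goes back to Chen and Chen (2000). Its use with generic software was developed by Miao and Lu (2024), Zrnic (2024) and Kluger et al. (2025). Zou et al. (2026) present such estimators as simple but generally inefficient alternatives to semiparametric ones. They also note that the version of Kluger et al. loses further efficiency under nonuniform sampling. Our results show how much of the inefficiency is forced by the restricted access to $\mathcal A$.

**Efficiency and minimaxity:** The unrestricted bound is due to Robins et al. (1994); see Lee and Kim (2026) for prediction-powered inference. Ji et al. (2025) and van der Laan and van der Laan (2026) improve on linear tuning by nonlinear recalibration, which uses row-level values. The closest optimality result we know for linear tuning is that of Cowen-Breen et al. (2026), who prove minimaxity over all distributions with a given covariance. That class contains the Gaussian law, where $\Sigma_{\rm nl}=0$, so their result leaves open what can be gained when $\Sigma_{\rm nl}\ne0$. Our lower bounds apply in that case and exceed the semiparametric bound. The estimators that attain them are versions of stratified and multiphase regression estimators (Särndal et al., 1992; Fisch et al., 2024), and we claim no novelty for their form.

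**Black-box inference:** He and Lam (2024) find optimal confidence intervals for one sample and a fixed number of calls, within a class of homogeneous, asymptotically unbiased intervals. Their difficulty is estimating the variance. Ours is improving the estimate, and it persists when the number of calls is almost linear in $N$. Jordan et al. (2022) approximate influence values by finite differences, as in the second baseline.

**Linear measurements:** Andoni et al. (2013) prove lower bounds for linear sketches of frequency moments. Fan et al. (2026) show, for a class of designs, that consistently learning the distribution of $M$ regression coefficients takes $M^{1-o(1)}$ observations. Those results concern nonadaptive measurements and constant accuracy. We need adaptive measurements and exact constants at accuracy $M^{-1/2}$.

Our proofs borrow several standard ideas:

- the second-moment identity for divergences (Nualart, 2006);
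- the characteristic-function form of Stein's method (Tikhomirov, 1980);
- information bounds for adaptive selection (Russo and Zou, 2016);
- Gaussian conditioning under adaptive measurements (Traub et al., 1988);
- a random-function construction in the spirit of Robins and Ritov (1997).

## 2 Efficiency bounds for black-box procedures

### 2.1 Formal setting and assumptions

Each unit has an observed stratum $S$ in a finite set $\mathcal S$ and a labeling indicator $I$. Let $Q$ be the law of $(S,Y,\tilde Y)$, and write $\theta(Q)=\mathbb E_QY$.

**Assumption 1** (Sampling). The vectors $(S_i,I_i,Y_i,\tilde Y_i)$ are IID, and $\mathbb P(I=1\mid S,Y,\tilde Y)=\pi(S)\in(0,1)$ is known. Every stratum has positive probability, $Y$ and $\tilde Y$ have finite second moments, and each $\operatorname{Var}(\tilde Y\mid S=s)$ is nonsingular.

By *uniform sampling* we mean that there is a single stratum. Any discrete feature on which the investigator wishes to post-stratify can be included in $S$.

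**Assumption 2** (Smooth imputed values). Given $S=s$, the vector $\tilde Y$ has a density $q_s=e^{-V_s}$, where $V_s\in C^\infty(\mathbb R^d)$ and $\nabla^2V_s\preceq L\,\mathrm{Id}$ for some $0<L<\infty$.

Assumption 2 does not restrict $Y$ given $\tilde Y$, and it does not require log-concavity. It holds for multivariate $t$ laws. It also holds for any law convolved with $\mathcal N(0,\varepsilon^2\mathrm{Id})$, because the Hessian is then $\varepsilon^{-2}\mathrm{Id}$ minus a positive semidefinite matrix.

**Definition.** A *$K$-call procedure* is given all $(S_i,I_i)$, the values $(Y_i,\tilde Y_i)_{i\in\mathcal I^\bullet}$, and an independent random seed. It makes at most $K$ calls and then reports its output. In each call it chooses real weights $w_i$, as measurable functions of everything seen so far, and receives $\sum_{i\in\mathcal I^\circ}w_i\tilde Y_i$.

For example, any function of the $B$ bootstrap replicates in Algorithm 2 of Kluger et al. is a $B$-call procedure. Weights that depend on the raw rows are treated in Section 2.5.

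We measure performance by local asymptotic risk. For $h\in L^2(Q)$ with mean zero, define a path through $Q$ by $dQ^h_t\propto(1+\tanh(th))\,dQ$. Fix a nonzero $c\in\mathbb R^d$ and a bounded continuous loss $\ell\ge0$ that is a nondecreasing function of $|x|$. For a sequence of estimators, set
$$\mathcal R(\hat\theta;Q)=\sup_h\ \sup_{F\subset\mathbb R\text{ finite}}\ \liminf_{N\to\infty}\ \max_{t\in F}\ \mathbb E_{Q^h_{t/\sqrt N}}\,\ell\Big(\sqrt N\,c^{\mathsf T}\big(\hat\theta-\theta(Q^h_{t/\sqrt N})\big)\Big).\tag{2}$$
Let $\bar\ell(\Sigma)$ be the mean of $\ell$ under $\mathcal N(0,c^{\mathsf T}\Sigma c)$. An estimator is *regular with variance $\Sigma$* if $\sqrt N(\hat\theta-\theta(Q^h_{t/\sqrt N}))\Rightarrow\mathcal N(0,\Sigma)$ under $Q^h_{t/\sqrt N}$ for all $h$ and $t$. Its risk is then $\bar\ell(\Sigma)$. Our lower bounds apply to all estimators, regular or not, and extend to squared error by truncation.

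### 2.2 A lower bound for sublinear budgets

Let $m=a_S+\Omega_S\tilde Y$ be the best affine predictor of $Y$ within each stratum, and let $\rho=\mathbb E[Y\mid S,\tilde Y]-m$. Define the black-box variance
$$\Sigma_{\rm BB}(Q)=\operatorname{Var}(m)+\mathbb E\Big[\frac{(Y-m)(Y-m)^{\mathsf T}}{\pi(S)}\Big].\tag{3}$$

**Theorem 2.1.** *Under Assumptions 1 and 2, every sequence of $K$-call procedures with $K=o(N)$ satisfies $\mathcal R(\hat\theta;Q)\ge\bar\ell(\Sigma_{\rm BB}(Q))$.*

The procedure may be tailored to $Q$, so it may know the function $\rho$. What it cannot do is learn anything useful about the average of $\rho$ over the incomplete sample. All proofs are in the appendices.

**Corollary 2.1.** *Let Assumption 1 hold and let $K=o(N)$.*

*(i) Suppose Assumption 2 also holds. If $K$-call intervals for $c^{\mathsf T}\theta$ have asymptotic coverage at least $1-\alpha$ under every sequence $Q^h_{t/\sqrt N}$, and have half-length at most $(w+o_p(1))/\sqrt N$ under $Q$, then $w\ge z_{1-\alpha/2}(c^{\mathsf T}\Sigma_{\rm BB}c)^{1/2}$.*

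*(ii) Without Assumption 2, let $Q^{(\varepsilon)}$ be obtained by adding independent $\mathcal N(0,\varepsilon^2\mathrm{Id})$ noise to $\tilde Y$. For every $\varepsilon>0$, every sequence of $K$-call procedures has $\mathcal R(\hat\theta;Q^{(\varepsilon)})\ge\bar\ell(\Sigma_{\rm BB}(Q))$.*

**Remark 1** (Some smoothness is necessary). Take uniform sampling, $\tilde Y$ uniform on $\{0,1,2\}$, and $Y=\mathbf 1\{\tilde Y=1\}$. One call with $w_i=3^{-i}$ reveals every $\tilde Y_i$. This gives variance $2/9$, whereas $\Sigma_{\rm BB}=2/(9\pi)$. Part (ii) of the corollary shows that an arbitrarily small perturbation destroys any gain of this kind.

### 2.3 Optimality of the tuned PTD estimator

Let $\hat m$ be the within-stratum least-squares fit on the complete sample, and put $W=I/\pi(S)$.

**Proposition 2.1.** *Under Assumption 1, the estimator $N^{-1}\sum_i\{\hat m_i+W_i(Y_i-\hat m_i)\}$ uses $|\mathcal S|$ calls and is regular with variance $\Sigma_{\rm BB}$. Under uniform sampling, the PTD estimator with a consistent estimate of the optimal tuning matrix is also regular with variance $\Sigma_{\rm BB}$.*

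Under uniform sampling and Assumption 2, the variance $\Sigma_{\rm TPTD}$ in Proposition 2.2 of Kluger et al. therefore cannot be reduced by any sublinear number of reweightings.

Nonuniform sampling is different. Let $Y=\tilde Y\sim\mathcal N(0,1)$ be independent of $S$, and take two equally likely strata with labeling probabilities $\varepsilon$ and $1-\varepsilon$. The asymptotic variances of $\hat\theta^\bullet=\hat\gamma^\bullet$ and of $\hat\gamma^\circ$ both equal $1/(2\varepsilon(1-\varepsilon))$, and the two are asymptotically independent. Hence $\Sigma_{\rm TPTD}=1/(4\varepsilon(1-\varepsilon))$, while $\Sigma_{\rm BB}=1$.

### 2.4 The exact trade-off for linear budgets

For uniform sampling with labeling probability $\pi$, define
$$\Sigma(\kappa)=\Sigma_{\rm lin}+\frac{\Sigma_{\rm nl}}{\pi+\kappa}+\frac{\Sigma_{\rm res}}{\pi},\qquad 0\le\kappa\le1-\pi .$$
The two endpoints are the baselines of Section 1.1.

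**Theorem 2.2.** *Suppose sampling is uniform, $K\ge1$, and $K/N\to\kappa\in[0,1-\pi]$.*

*(i) For every $Q$ satisfying Assumption 1, Algorithm 1 is regular with variance $\Sigma(\kappa)$.*

*(ii) For any positive semidefinite $\Sigma_{\rm lin},\Sigma_{\rm nl},\Sigma_{\rm res}$, there is a law $Q$ with these components, satisfying Assumptions 1 and 2, at which every sequence of $K$-call procedures has $\mathcal R(\hat\theta;Q)\ge\bar\ell(\Sigma(\kappa))$.*

In the worst case, then, each further call is worth exactly one row. The preview example is one of the laws constructed in (ii).

### 2.5 Procedures that inspect the data

A $K$-call procedure *with data access* sees all observed rows, strata and indicators, but is not told $g$. It may adaptively evaluate $\mathcal A$ on any finite collection of rows, observed or invented, with any weights having nonzero sum. Calls that use only rows of the complete sample are free, and at most $K$ other calls are allowed.

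A *realization* of $Q$ consists of a function $g\in C^\infty(\mathbb R^{d+2};\mathbb R^d)$ and a law for $(X,\tilde X)$, such that both rows have first coordinate $S$ and $(S,g(X),g(\tilde X))\sim Q$. Labels are drawn with probability $\pi(S)$ given the rows. Define $\mathcal R^*$ as in (2), with a supremum over realizations of $Q^h_{t/\sqrt N}$ placed just before the expectation.

**Theorem 2.3.** *Theorems 2.1 and 2.2(ii) hold for procedures with data access when $\mathcal R$ is replaced by $\mathcal R^*$.*

The upper bounds also hold for $\mathcal R^*$, because the laws of those estimators depend only on $Q$. The hard functions $g$ vary with $N$ and obey no uniform smoothness bound. Some worst case over $g$ is unavoidable, since a procedure that knows $g$ needs no calls. An investigator with prior knowledge about $g$ may do better, for instance by calibrating the weights on visible features (Deville and Särndal, 1992).

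### 2.6 Cluster sampling and scope

The proof of Theorem 2.1 never uses that $Y$ and $\tilde Y$ have equal dimension. It treats a call simply as $d$ linear measurements of the incomplete values. It therefore covers IID clusters of a fixed size, with $Y$ the cluster average and $\tilde Y$ the stacked imputed values, when the stack satisfies Assumption 2. If clusters are sampled uniformly and their members are exchangeable, the unique best affine predictor depends only on the cluster average of the imputed values. Tuned PTD is then optimal again.

The model has three limits.

- Calls return point estimates only. Residuals, gradients and standard errors are not covered, including the variance estimate used in Algorithm 3 of Kluger et al.
- The lower bounds constrain every method that must work for all asymptotically linear software, but a particular nonlinear program may reveal more. The upper bounds here are proved for averages.
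- For $\kappa>0$ we prove minimaxity. We do not claim optimality at every $Q$.

## 3 Adaptive linear measurements

Let $Z_1,\dots,Z_M\in\mathbb R^d$ be independent, with $Z_i\sim q_{s_i}$ for a fixed sequence $s_i\in\mathcal S$. Assume that the densities satisfy Assumption 2 and have finite second moments. Stack the $Z_i$ into $Z\in\mathbb R^D$, where $D=Md$.

For $1\le k<D$, an *adaptive transcript* is a vector $T=(T_1,\dots,T_k)$ with $T_j=a_j\cdot Z$, where $a_j$ is a Borel function of $T_1,\dots,T_{j-1}$.

**Theorem 3.1.** *Let each $r_s\in L^2(q_s)$ be orthogonal to all affine functions. Put $\Delta=M^{-1/2}\sum_ir_{s_i}(Z_i)$ and $v=\operatorname{Var}\Delta$. For each $\lambda_0<\infty$ there is a function $\omega$, with $\omega(x)\to0$ as $x\to0$, such that every adaptive transcript satisfies*
$$\mathbb E\Big|\,\mathbb E[e^{\mathrm i\lambda\Delta}\mid T]-e^{-\lambda^2v/2}\Big|\le\omega(k/M)\qquad\text{for }|\lambda|\le\lambda_0 .$$
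*The function $\omega$ depends only on $\lambda_0$ and $(q_s,r_s)_{s\in\mathcal S}$.*

The theorem rests on a finite-sample inequality. For a density $e^{-V}$ and a vector field $\tau$, define the divergence
$$\delta\tau=\tau\cdot\nabla V-\operatorname{div}\tau.$$
Call $r_s$ *simple* if $r_s=\delta\tau_s$ for some $\tau_s\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with mean zero under $q_s$. Simple functions are dense among those allowed in Theorem 3.1 (Lemma B.4).

We may assume that $a_1,\dots,a_k$ are orthonormal. To arrange this, apply Gram–Schmidt and replace each redundant measurement by a new one. The original transcript is a function of the new one, so it suffices to prove Theorem 3.1 for the latter. Let $A(T)$ be the matrix with rows $a_j$, and put $P=A^{\mathsf T}A$ and $\Pi=\mathrm{Id}-P$. For simple $r_s$, set
$$V=\sum_iV_{s_i}(Z_i),\qquad R=\sum_ir_{s_i}(Z_i),\qquad u=(\tau_{s_i}(Z_i))_{i\le M},\qquad \Xi=\Pi u\cdot\nabla V-\operatorname{tr}(\Pi\nabla u).$$

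**Proposition 3.1.** *If the $r_s$ are simple, then*
$$\mathbb E[\Xi\mid T]=0\qquad\text{and}\qquad\mathbb E(R-\Xi)^2\le C\,k\,\big(1+\log(D/k)\big),$$
*where $C$ depends only on $(q_s,\tau_s)_{s\in\mathcal S}$.*

Here $R$ is the score for moving the sample along the field $u$. The variable $\Xi$ is the score for moving it along $\Pi u$, a motion that changes none of the answers. The variance of $R$ is typically of order $M$, so the two scores nearly agree when $k=o(M)$.

## A Proofs of the results in Section 2

We use the following standard facts (van der Vaart, 1998, Sections 25.3 and 25.5). The path $Q_t^h$ is differentiable in quadratic mean with score $h$. The induced path for $(S,I,IY,\tilde Y)$ is differentiable in quadratic mean with score
$$\dot h=Ih+(1-I)\,\mathbb E[h\mid S,\tilde Y].$$
Its $N$-sample likelihood ratio $\Lambda_N(t)$ at parameter $t/\sqrt N$ therefore satisfies
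$$\log\Lambda_N(t)=t\Delta_N-\tfrac12t^2\mathcal J+o_p(1),\qquad\Delta_N=N^{-1/2}\sum_i\dot h_i,\qquad\mathcal J=\mathbb E\dot h^2 .\tag{4}$$
Since $|\tanh x|\le|x|$, dominated convergence gives $\frac{d}{dt}\theta(Q_t^h)|_{t=0}=\mathbb E[Yh]$.

We also use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose experiments indexed by $t\in\mathbb R$ have log likelihood ratios $t\Delta^0_N-t^2\sigma^2/2+o_p(1)$, with $\Delta_N^0\Rightarrow\mathcal N(0,\sigma^2)$ and $\sigma>0$. Suppose the real-valued targets satisfy $\sqrt N(\vartheta_N(t)-\vartheta_N(0))\to t\sigma^2$. Then for any estimators,
$$\sup_F\liminf_N\max_{t\in F}\mathbb E_t\,\ell\big(\sqrt N(\hat\vartheta-\vartheta_N(t))\big)\ge\mathbb E\ell(\sigma G),\qquad G\sim\mathcal N(0,1).$$

**Lemma A.1.** *Let $\mathcal G_N$ be a $\sigma$-field determined by $(S_i,I_i,I_iY_i,\tilde Y_i)_{i\le N}$ and the seed. Suppose $\Delta_N=\Delta_N^0+\Delta_N^1$, where $\Delta^0_N$ is $\mathcal G_N$-measurable and, under $Q$,*
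$$\mathbb E[e^{\mathrm i\lambda\Delta_N^1}\mid\mathcal G_N]\xrightarrow{p}e^{-\lambda^2v/2}\qquad\text{for all }\lambda.$$
*If $c^{\mathsf T}\mathbb E[Yh]=\mathcal J-v=\sigma^2$, then $\mathcal G_N$-measurable estimators have $\mathcal R(\hat\theta;Q)\ge\mathbb E\ell(\sigma G)$.*

*Proof.* The case $\sigma=0$ is trivial. We have $\mathbb Ee^{\mathrm i\lambda\Delta_N}=e^{-\lambda^2v/2}\,\mathbb Ee^{\mathrm i\lambda\Delta^0_N}+o(1)$, so $\Delta_N^0\Rightarrow\mathcal N(0,\sigma^2)$. The hypothesis also implies that the conditional law of $\Delta_N^1$ converges in probability to $\mathcal N(0,v)$ in the bounded Lipschitz metric.

The likelihood ratio on $\mathcal G_N$ is $\mathbb E[\Lambda_N(t)\mid\mathcal G_N]$. For fixed $b$, the map $x\mapsto b\wedge e^x$ is bounded and Lipschitz. Thus (4) gives
$$\mathbb E[b\wedge\Lambda_N(t)\mid\mathcal G_N]=f_b(\Delta_N^0)+o_p(1),\qquad f_b(x)=\mathbb E\big[b\wedge e^{tx+t\sqrt v\,G-t^2\mathcal J/2}\big].$$
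As $b\to\infty$, $f_b(x)$ converges to $e^{tx-t^2\sigma^2/2}$ locally uniformly. The variables $\Lambda_N(t)$ are nonnegative, have mean one, and converge in law to a limit with mean one. They are therefore uniformly integrable, and we may let $b\to\infty$ to obtain
$$\mathbb E[\Lambda_N(t)\mid\mathcal G_N]=\exp(t\Delta_N^0-t^2\sigma^2/2)+o_p(1).$$
The minimax theorem now applies. ∎

### A.1 Proof of Theorem 2.1

Take $h=c^{\mathsf T}\{m-\theta+(Y-m)/\pi(S)\}$. Then $\dot h=h^0+(1-I)\,r_S(\tilde Y)$, where
$$h^0=c^{\mathsf T}\{m-\theta+W(Y-m)\},\qquad r_s(y)=c^{\mathsf T}\rho(s,y)/\pi(s).$$
Within each stratum, $Y-m$ and $\rho$ are orthogonal to affine functions of $\tilde Y$. Also $(1-I)W=0$. The two terms of $\dot h$ are therefore orthogonal, and
$$\mathbb E(h^0)^2=c^{\mathsf T}\mathbb E[Yh]=c^{\mathsf T}\Sigma_{\rm BB}c.$$
Let $\Delta_N^0$ and $\Delta_N^1$ be the normalized sums of the two terms. With $v=\mathbb E[(1-I)r_S(\tilde Y)^2]$, we have $\mathcal J-v=c^{\mathsf T}\Sigma_{\rm BB}c$.

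Give the procedure $|\mathcal S|$ extra calls that return the sum of the incomplete $\tilde Y_i$ in each stratum. Let $\mathcal G_N$ be generated by everything it sees. Since $m$ is affine within strata, $\Delta_N^0$ is $\mathcal G_N$-measurable.

Condition on the strata, the indicators, the complete sample and the seed. The $M=N-n$ incomplete values are then independent with densities $q_{S_i}$. The answers form an adaptive transcript of length $k=d(K+|\mathcal S|)$. We have
$$k/M\xrightarrow p0\qquad\text{and}\qquad N^{-1}\sum_{i\in\mathcal I^\circ}\|r_{S_i}\|^2_{L^2(q_{S_i})}\xrightarrow pv.$$
Theorem 3.1 is uniform over transcripts and stratum sequences. Applying it at $\lambda\sqrt{M/N}$ gives the remaining hypothesis of Lemma A.1. ∎

### A.2 Proof of Corollary 2.1

(i) By (4) the local alternatives are contiguous to $Q$, so the length bound holds under them too. Use the midpoint of the interval as an estimator, and choose $\ell$ with
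$$\mathbf 1\{|x|\ge w+2\varepsilon\}\le\ell(x)\le\mathbf 1\{|x|>w+\varepsilon\}.$$
The risk of the midpoint is at most $\alpha$. With $\sigma^2=c^{\mathsf T}\Sigma_{\rm BB}c$, Theorem 2.1 gives $\mathbb P(\sigma|G|\ge w+2\varepsilon)\le\alpha$. Let $\varepsilon\to0$.

(ii) The law $Q^{(\varepsilon)}$ satisfies both assumptions. Rewrite (3) as
$$\Sigma_{\rm BB}=\operatorname{Var}Y+\mathbb E\big[(\pi(S)^{-1}-1)(Y-m)(Y-m)^{\mathsf T}\big].$$
Adding independent noise to $\tilde Y$ cannot reduce the least-squares error for $c^{\mathsf T}Y$ in any stratum. Hence $\Sigma_{\rm BB}(Q^{(\varepsilon)})\succeq\Sigma_{\rm BB}(Q)$, and Theorem 2.1 applies. ∎

### A.3 Proof of Proposition 2.1

The estimator uses the incomplete values only through their stratum sums. Replacing $\hat m$ by $m$ changes it by $o_p(N^{-1/2})$. Indeed, the fitted coefficients are consistent, and their errors multiply averages of the centered vectors $\mathbf 1\{S=s\}(1-W)(1,\tilde Y)$.

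The influence function is thus $m-\theta+W(Y-m)$. Its variance is $\Sigma_{\rm BB}$, and its covariance with any score $h$ is $\mathbb E[Yh]$. Le Cam's third lemma gives regularity.

Under uniform sampling, let $\Omega$ be the slope of $m$. The optimal tuning matrix in equation (3) of Kluger et al. equals $(1-\pi)\Omega$. Since $\operatorname{avg}_{\rm all}\tilde Y-\hat\gamma^\bullet=(1-n/N)(\hat\gamma^\circ-\hat\gamma^\bullet)$, we obtain
$$\hat\theta^{\rm PTD}=\operatorname{avg}_{\rm all}m+\operatorname{avg}_{\mathcal I^\bullet}(Y-m)+o_p(N^{-1/2}).\tag{5}$$
This has the same influence function. ∎

### A.4 Proof of Theorem 2.2

(i) Nearest-neighbor regression is $L^2$-consistent for every law with a square-integrable response, provided the number of neighbors diverges sublinearly and ties are shared equally (Stone, 1977). Hence $\|\hat\rho-\rho\|_{L^2(Q)}\xrightarrow p0$.

Condition on the pilot sample and the indicators. Replacing $\hat\rho$ by $\rho$ in step 4 then causes an error with mean zero and second moment at most $\|\hat\rho-\rho\|^2_{L^2(Q)}/|\mathcal I^\bullet|$. By (5), the output equals
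$$\operatorname{avg}_{\rm all}m+\operatorname{avg}_{\mathcal I^\bullet\cup\mathcal K}\rho+\operatorname{avg}_{\mathcal I^\bullet}e+o_p(N^{-1/2}).$$
The three index sets are independent of the values, and their sizes divided by $N$ tend to $1$, $\pi+\kappa$ and $\pi$. Since $m$, $\rho$ and $e$ are uncorrelated, the central limit theorem gives limiting variance $\Sigma(\kappa)$. The limit holds jointly with $N^{-1/2}\sum_ih_i$, with covariance $\mathbb E[(m+\rho+e)h]=\mathbb E[Yh]$. Le Cam's third lemma gives regularity.

(ii) Let $\tilde Y$ and $G'$ be independent $\mathcal N(0,\mathrm{Id}_d)$ vectors, and let $\chi(y)=((y_j^2-1)/\sqrt2)_{j\le d}$. Define $Y=m+\rho+e$ by
$$m=\Sigma_{\rm lin}^{1/2}\tilde Y,\qquad\rho=\Sigma_{\rm nl}^{1/2}\chi(\tilde Y),\qquad e=\Sigma_{\rm res}^{1/2}G'.$$
This law has the required components. Take $h=c^{\mathsf T}\{m+\rho/(\pi+\kappa)+e/\pi\}$. Then $c^{\mathsf T}\mathbb E[Yh]=c^{\mathsf T}\Sigma(\kappa)c$, and
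$$\dot h=c^{\mathsf T}\Big\{m+\frac{\rho}{\pi+\kappa}+\frac{Ie}\pi\Big\},\qquad\mathcal J=c^{\mathsf T}\Big\{\Sigma_{\rm lin}+\frac{\Sigma_{\rm nl}}{(\pi+\kappa)^2}+\frac{\Sigma_{\rm res}}\pi\Big\}c .$$

Add one call that returns $\sum_{\mathcal I^\circ}\tilde Y_i$. Orthonormalize and pad the weight vectors so that there are exactly $k=\min(K+1,M)$ of them, where $M=N-n$. Let $\mathcal G_N$ be generated by the resulting answers, the indicators, the complete sample and the seed.

Condition on the last three of these. Apply the successive rotations in the proof of Lemma B.1 to all $d$ columns of the $M\times d$ matrix of incomplete values at once. This produces a matrix with rows $\tilde Y_1',\dots,\tilde Y_M'$, of which the first $k$ are the answers. The map preserves Lebesgue measure and the norm of each column, so it preserves the standard Gaussian law. The rows $\tilde Y_j'$ with $j>k$ are therefore IID standard normal given $\mathcal G_N$.

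Because the column norms are preserved, $\sum_{\mathcal I^\circ}\chi(\tilde Y_i)=\sum_{j\le M}\chi(\tilde Y_j')$. It follows that $\Delta_N-\Delta_N^1$ is $\mathcal G_N$-measurable, where
$$\Delta_N^1=\frac{1}{(\pi+\kappa)\sqrt N}\sum_{j>k}c^{\mathsf T}\Sigma_{\rm nl}^{1/2}\chi(\tilde Y_j').$$
Since $(M-k)/N\xrightarrow p1-\pi-\kappa$, this sum is conditionally asymptotically normal with variance
$$v=\frac{1-\pi-\kappa}{(\pi+\kappa)^2}\,c^{\mathsf T}\Sigma_{\rm nl}c.$$
Thus $\mathcal J-v=c^{\mathsf T}\Sigma(\kappa)c$, and Lemma A.1 applies. ∎

### A.5 Proof of Theorem 2.3

We construct a random realization on which data access can be simulated. Let $\xi_1,\dots,\xi_{N^3}$ be IID $\mathcal N(0,N^2\mathrm{Id}_d)$. Fix a smooth function $\beta$ supported in $(-1,1)$ with $\beta(0)=1$, and set
$$g(s,x,y)=y-\sum_{l\le N^3}\beta(x-l)\,\xi_l .$$
Given $(S,Y,\tilde Y)$, draw $J$ and $\tilde J$ independently and uniformly from $\{1,\dots,N^3\}$. Put
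$$X=(S,J,Y+\xi_J),\qquad\tilde X=(S,\tilde J,\tilde Y+\xi_{\tilde J}).$$
For each value of $\xi$, this realizes the law of $(S,Y,\tilde Y)$.

The $2N$ sampled indices are distinct except with probability at most $2/N$. On that event, define $y_l$ to be $Y_i$ or $\tilde Y_i$ if $l$ is the index of the corresponding observed row, and set $y_l=0$ otherwise. Put $\xi_l'=\xi_l+y_l$. The observed row with index $l$ is then $(S_i,l,\xi_l')$, and
$$g(s,x,y)=y-\sum_l\beta(x-l)\,\xi_l'+\sum_l\beta(x-l)\,y_l .\tag{6}$$
Given the indices and all $(S_i,I_i,Y_i,\tilde Y_i)$, the vector $\xi'$ is Gaussian with mean $(y_l)$ and covariance $N^2\mathrm{Id}$. By Pinsker's inequality, its total variation distance from the centered law is at most $(\sum_l|y_l|^2)^{1/2}/(2N)$. This has expectation $O(N^{-1/2})$ under each sequence $Q^h_{t/\sqrt N}$, because the densities $dQ^h_{t/\sqrt N}/dQ$ are uniformly bounded.

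Now define an ordinary $K$-call procedure. It draws distinct indices and a centered $\xi'$ from its seed, forms the rows $(S_i,l,\xi'_l)$, and runs the given procedure on them. By (6), each requested output is a known vector plus $\sum_{\mathcal I^\circ}w_i\tilde Y_i$ for known weights $w_i$. One call supplies this sum. Requests that use only complete rows need no call.

The simulated output is within $O(N^{-1/2})$ in total variation of the true output averaged over $\xi$. The loss is bounded, and the supremum over realizations is at least the average over $\xi$. Hence $\mathcal R^*$ for the given procedure is at least $\mathcal R$ for the simulator. ∎

## B Proofs of the results in Section 3

The first two lemmas allow us to integrate by parts conditionally on the transcript. The third controls the effect of adaptivity, and the fourth reduces Theorem 3.1 to simple functions. Constants $C$ do not depend on $M$, $k$, the sequence $(s_i)$ or the measurement rule. We write
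$$\bar k=k\,\big(1+\log(D/k)\big).$$

### B.1 Auxiliary lemmas

**Lemma B.1.** *There is a Borel choice of matrices $U(t)$, whose columns form an orthonormal basis of $\ker A(t)$, such that $z\mapsto(T(z),U(T(z))^{\mathsf T}z)$ is a bijection of $\mathbb R^D$ that preserves Lebesgue measure. Its inverse is $(t,y)\mapsto A(t)^{\mathsf T}t+U(t)y$. Consequently, given $T=t$, the vector $U(t)^{\mathsf T}Z$ has density proportional to $\exp\{-V(A(t)^{\mathsf T}t+U(t)y)\}$.*

*Proof.* Start with the standard coordinates. Suppose that after $j$ steps the coordinates of $z$ are $(T_1,\dots,T_j,y)$, taken in an orthonormal basis that begins with $a_1,\dots,a_j$ and is determined by the answers so far. The vector $a_{j+1}$ lies in the span of the remaining basis vectors. Rotate $y$, by an orthogonal matrix that depends measurably on $T_1,\dots,T_j$, so that its first coordinate becomes $a_{j+1}\cdot z$. This step is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Compose the $k$ steps. ∎

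**Lemma B.2.** *Let $e^{-V}$ be a probability density on a Euclidean space, with $V$ smooth and $\nabla^2V\preceq L\,\mathrm{Id}$. Let the vector field $w$ and the function $f$ be smooth and bounded, with bounded first derivatives. Then $\delta w\in L^2$ and*
$$\mathbb E[f\,\delta w]=\mathbb E[\nabla f\cdot w],\qquad\mathbb E(\delta w)^2\le\mathbb E\big[w^{\mathsf T}(\nabla^2V)w+\operatorname{tr}((\nabla w)^2)\big].$$
*The inequality is an equality if $w$ has compact support.*

*Proof.* For compactly supported $w$, the first identity is integration by parts and holds for every smooth $f$. Differentiation gives
$$w\cdot\nabla(\delta w)=w^{\mathsf T}(\nabla^2V)w+\operatorname{tr}((\nabla w)^2)+\delta\big((\nabla w)w\big).$$
The last term has mean zero, so taking $f=\delta w$ yields the equality.

For general $w$, let $w_b=\zeta(\cdot/b)\,w$, where $\zeta\in C_c^\infty$ takes values in $[0,1]$ and equals one near the origin. Let $b\to\infty$ in the equality for $w_b$. Fatou's lemma applies on the left. The reverse Fatou lemma applies on the right, where the integrands are uniformly bounded above. This proves the inequality and shows that $\delta w\in L^2$. Since $|\delta w_b|\le|\delta w|+O(1)$, dominated convergence gives the first identity. ∎

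**Lemma B.3.** *Let each $\varphi_s:\mathbb R^d\to\mathbb R^d$ be bounded and Lipschitz, with mean zero under $q_s$. Put $\varphi(z)=(\varphi_{s_i}(z_i))_{i\le M}$. Then $\mathbb E|P\varphi(Z)|^2\le C\bar k$.*

*Proof.* Exact measurements have infinite mutual information with $Z$, so we first blur $Z$ in the measured directions. Let $G\sim\mathcal N(0,\mathrm{Id}_k)$ be independent of $Z$, with density $\phi_k$, and put
$$Z'=Z+A(T)^{\mathsf T}G .$$
For a fixed value of $T$, the map $(G,U^{\mathsf T}Z)\mapsto Z'$ is a rigid motion. By Lemma B.1, the pair $(T,Z')$ has a Lebesgue density, and its value at the realized point is $\phi_k(G)e^{-V(Z)}$.

Compare this law with a reference law under which $T\sim\mathcal N(0,(D/k)\mathrm{Id}_k)$ and $Z'\sim e^{-V}$ are independent. The log density ratio is
$$-\frac{|G|^2}2+\frac k2\log\frac Dk+\frac{k|T|^2}{2D}+V(Z')-V(Z).$$
We have $\mathbb E|T|^2\le\mathbb E|Z|^2\le CD$. Assumption 2 gives
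$$V(Z')-V(Z)\le\nabla V(Z)\cdot A(T)^{\mathsf T}G+L|G|^2/2 .$$
Lemma B.2 with constant fields shows that $\nabla V(Z)\in L^2$. Since $G$ is independent of $Z$, the linear term has mean zero. The Kullback–Leibler divergence from the reference law is therefore at most $C\bar k$.

Let $b>0$ bound all $|\varphi_s|$. Under the reference law, Hoeffding's lemma gives $\mathbb E_{\rm ref}\,e^{x\cdot\varphi(Z')}\le e^{b^2|x|^2/2}$ for every $x\in\mathbb R^D$. Fix $t$, take $x=A(t)^{\mathsf T}G'/(\sqrt2\,b)$ with an independent $G'\sim\mathcal N(0,\mathrm{Id}_k)$, and average over $G'$. This gives
$$\mathbb E_{\rm ref}\exp\big(|A(t)\varphi(Z')|^2/(4b^2)\big)\le\mathbb Ee^{|G'|^2/4}=2^{k/2}.$$
The Donsker–Varadhan inequality $\mathbb Ef\le\mathrm{KL}+\log\mathbb E_{\rm ref}e^f$ now yields $\mathbb E|A(T)\varphi(Z')|^2\le C\bar k$ under the true law. Finally $|\varphi(Z)-\varphi(Z')|\le C|G|$ and $\mathbb E|G|^2=k$. ∎

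**Lemma B.4.** *The simple functions form a dense subspace of the orthogonal complement of the affine functions in $L^2(q_s)$.*

*Proof.* If $\delta\tau$ is simple, then $\mathbb E[(a+b\cdot Z)\,\delta\tau]=b\cdot\mathbb E\tau=0$. Conversely, let $f\in L^2(q_s)$ be orthogonal to every simple function. Because $q_s$ is smooth and positive, $f$ is locally integrable, and $q_s\tau$ ranges over all smooth compactly supported fields with integral zero. Since $q_s\,\delta\tau=-\operatorname{div}(q_s\tau)$, the distributional gradient of $f$ annihilates all such fields. That gradient is therefore constant, so $f$ is affine. ∎

### B.2 Proof of Proposition 3.1

Write $H=\nabla^2V$ and $B=\nabla u$. Both matrices are block diagonal, $H\preceq L\,\mathrm{Id}$, and $\|B\|_{\rm op}\le C$. Lemma B.2 applied to each block, together with independence, gives
$$\mathbb ER^2=\mathbb E[\nabla R\cdot u]=\mathbb E\big[u^{\mathsf T}Hu+\operatorname{tr}(B^2)\big].\tag{7}$$

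Now condition on $T=t$. The matrices $U$, $P$ and $\Pi=UU^{\mathsf T}$ become constant. In the coordinates of Lemma B.1, the negative log density has Hessian $U^{\mathsf T}HU\preceq L\,\mathrm{Id}$. The field $U^{\mathsf T}u$ has Jacobian $U^{\mathsf T}BU$, and its divergence $\delta(U^{\mathsf T}u)$ equals $\Xi$. For smooth bounded $f$ with bounded gradient, Lemma B.2 therefore gives
$$\mathbb E[f\,\Xi\mid T]=\mathbb E[\nabla f\cdot\Pi u\mid T],\tag{8}$$
$$\mathbb E[\Xi^2\mid T]\le\mathbb E\big[(\Pi u)^{\mathsf T}H\,\Pi u+\operatorname{tr}((\Pi B)^2)\mid T\big].\tag{9}$$
Taking $f=1$ shows that $\mathbb E[\Xi\mid T]=0$. Taking $f=R$ and using (7) gives
$$\mathbb E[R\,\Xi]=\mathbb ER^2-\mathbb E[\nabla R\cdot Pu].$$

Since $\Pi=\mathrm{Id}-P$ and $P$ has rank $k$, we have the pointwise bounds
$$(\Pi u)^{\mathsf T}H\,\Pi u\le u^{\mathsf T}Hu-2Hu\cdot Pu+L|Pu|^2,$$
$$\operatorname{tr}((\Pi B)^2)\le\operatorname{tr}(B^2)+3k\|B\|_{\rm op}^2 .$$
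Insert these in (9) and expand $\mathbb E(R-\Xi)^2$. The terms of order $M$ cancel by (7), leaving
$$\mathbb E(R-\Xi)^2\le2\,\mathbb E[\eta\cdot Pu]+L\,\mathbb E|Pu|^2+Ck,\qquad\eta=\nabla R-Hu .$$

The $i$th block of $\eta$ is $\eta_{s_i}(Z_i)$, where $\eta_s=\nabla(\delta\tau_s)-(\nabla^2V_s)\tau_s$. The $j$th coordinate of $\eta_s$ equals $\delta(\partial_j\tau_s)$. Hence $\eta_s$ is smooth and compactly supported, and it has mean zero. Lemma B.3 thus applies to both $\eta$ and $u$. Since
$$2\,\eta\cdot Pu=2\,P\eta\cdot Pu\le|P\eta|^2+|Pu|^2,$$
we conclude that $\mathbb E(R-\Xi)^2\le C\bar k$. ∎

### B.3 Proof of Theorem 3.1

Suppose first that the $r_s$ are simple, so that $\Delta=R/\sqrt M$. Let $\psi(\lambda)=\mathbb E[e^{\mathrm i\lambda\Delta}\mid T]$. Equation (8) with $f=e^{\mathrm i\lambda\Delta}$ gives
$$\psi'(\lambda)+\lambda v\,\psi(\lambda)=\mathbb E\Big[\Big\{\frac{\mathrm i(R-\Xi)}{\sqrt M}+\lambda\Big(v-\frac{\nabla R\cdot\Pi u}M\Big)\Big\}e^{\mathrm i\lambda\Delta}\ \Big|\ T\Big].$$
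The right side has modulus at most $(1+|\lambda|)\,\epsilon(T)$, where
$$\epsilon(T)=\mathbb E\Big[\frac{|R-\Xi|}{\sqrt M}+\Big|v-\frac{\nabla R\cdot u}{M}\Big|+\frac{|\nabla R|\,|Pu|}{M}\ \Big|\ T\Big].$$
We bound the mean of each term.

- The first is at most $C\sqrt{\bar k/M}$ by Proposition 3.1.
- The second is at most $C/\sqrt M$, because $\nabla R\cdot u$ is a sum of $M$ independent bounded variables and has mean $Mv$ by (7).
- The third is at most $C\sqrt{\bar k/M}$ by Lemma B.3, because $|\nabla R|\le C\sqrt M$.

Solving the differential equation gives
$$\psi(\lambda)-e^{-\lambda^2v/2}=\int_0^\lambda e^{-(\lambda^2-x^2)v/2}\{\psi'(x)+xv\,\psi(x)\}\,dx .$$
Hence
$$\mathbb E\big|\psi(\lambda)-e^{-\lambda^2v/2}\big|\le C|\lambda|(1+|\lambda|)\sqrt{\bar k/M}.$$

For general $r_s$ and any $\varepsilon>0$, Lemma B.4 provides simple functions within $\varepsilon$ of $r_s$ in $L^2(q_s)$. Substituting them changes $\Delta$ by at most $\varepsilon$ in $L^2$, and so changes $\sqrt v$ by at most $\varepsilon$. For $|\lambda|\le\lambda_0$, the quantity in the theorem is therefore at most
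$$2\lambda_0\varepsilon+C_\varepsilon\lambda_0(1+\lambda_0)\sqrt{x\,(1+\log(d/x))},\qquad x=k/M .$$
Let $\omega(x)$ be the infimum of this expression over $\varepsilon>0$. Then $\omega(x)\to0$ as $x\to0$. ∎
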